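# The Cost of Simulating Brown–Resnick Generalized $r$-Pareto Processes from Evaluations of the Risk Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized $r$-Pareto processes model the events for which a risk functional $r$ is large, and are usually simulated by an accept–reject algorithm. We determine how far this algorithm can be improved for Brown–Resnick dependence on $L$ sites, when $r$ is monotonic and accessible only through its values. For every semi-variogram and every tail index $\xi$, the worst-case number of evaluations needed for approximate simulation lies between $e^{H/17}$ and $e^{CH}\log\log(3L)$, up to universal constants, where $H$ is an entropy of the convex hull of the underlying Gaussian process. For a power semi-variogram with exponent $\alpha\in(0,2)$ on a $D$-dimensional integer grid, the logarithm of the optimal cost has order $L^{\alpha/(2D+\alpha)}$, for exact as well as approximate simulation. For the existing algorithm it has order at least $L^{\alpha/D}$ when $\xi\le0$. Convexity of $r$ does not change these conclusions if $\xi\le 0$. If $0<\xi\le1$ it allows exact simulation with at most $6L^{\sqrt{8/\xi}}$ evaluations on average, and in the worst case over semi-variograms the order $\xi^{-1/2}$ of this exponent is optimal as $\xi\downarrow0$.

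## 1 Introduction

Models for spatial extremes are often used to produce catalogues of artificial events, which are then passed to models of their impact. Pareto processes suit this purpose because they describe individual events. They were introduced for exceedances of the supremum by Ferreira and de Haan (2014) and for homogeneous functionals by Dombry and Ribatet (2015). De Fondeville and Davison (2022) extended them to all three tail regimes and to monotonic risk functionals $r$ acting on the scale of the data. One attraction of their generalized $r$-Pareto process is that $r$ need not have a simple form: it might be the peak discharge returned by a hydrological model.

De Fondeville and Davison (2022, Algorithm 1) simulate this process by proposing exceedances of the $1$-norm until one of them is also an $r$-exceedance. This uses nothing about $r$ beyond its values, but the acceptance rate can be very small. Related rejection methods for homogeneous functionals on the Pareto scale appear in de Fondeville and Davison (2018) and Dombry et al. (2024), and Zhong et al. (2024) improve the rejection constant for convex functionals on that scale. For the Brown–Resnick model there are special methods for sums (Dieker and Mikosch, 2015) and maxima (Ho and Dombry, 2019; Oesting et al., 2019). To our knowledge there is no lower bound that applies to all algorithms, so it has been unclear whether poor performance is due to the proposal or to the problem.

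This paper answers that question for Brown–Resnick dependence on a finite set of sites, with cost measured by the number of evaluations of a monotonic $r$. For each semi-variogram a single entropy $H$ determines the logarithm of the optimal cost of approximate simulation, up to universal constants and a term of order $\log\log\log L$. For instance, with a linear semi-variogram on a square integer grid of $L$ sites and $\xi\le0$, the existing algorithm can need $\exp(cL^{1/2})$ evaluations, exact simulation is possible with $\exp(CL^{1/5})$, and every algorithm needs $\exp(cL^{1/5})$ for some $r$. We also show that convexity of the risk has very different effects in the three tail regimes. It leaves these bounds unchanged for $\xi\le 0$, whereas for $0<\xi\le1$ it makes the cost polynomial in $L$, with a worst-case exponent of order $\xi^{-1/2}$ as $\xi\downarrow0$.

Our proposals are mixtures of shifted Gaussian distributions, a classical device in rare-event simulation (Sadowsky and Bucklew, 1990). The idea that a tilted measure is close to a simple mixture when its log-density has few possible gradients is due to Chatterjee and Dembo (2016), Eldan (2018) and Austin (2019). Eldan measures the set of gradients by its Gaussian width, which is too large to give the correct order here. Our main technical step is a dimension-free chi-squared bound that involves only Euclidean covering numbers of its convex hull. The lower bounds use the familiar strategy of hiding one of many alternatives from an oracle (Nemirovski and Yudin, 1983; see He and Zhang, 2025, for sampling), but the alternatives must be monotonic or convex risk functionals and must fit a prescribed semi-variogram.

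Section 2 defines the problem, Section 3 treats monotonic functionals and Section 4 treats convex ones. Section 5 discusses the scope of the results. The Appendices contain the proofs.

## 2 Simulating threshold exceedances

### 2.1 Notation and assumptions

Let $S=\{s_1,\dots,s_L\}$, with $L\ge2$, and identify functions on $S$ with vectors. Operations on vectors are componentwise, $\mathbf 1$ is the vector of ones, $|\cdot|$ is the Euclidean norm, and $\varphi$ is the standard Gaussian density on $\mathbb R^d$. The letters $c$ and $C$ denote positive constants that may change from line to line, and are universal unless stated otherwise.

Let $\mathcal M$ be the class of continuous non-decreasing functionals $r:\mathbb R^L\to\mathbb R$ such that $r(0)=0>r(-u\mathbf 1)$ for all $u>0$. This normalization puts the location function on the boundary of the exceedance region. Weighted averages, maxima, minima and spatial quantiles all lie in $\mathcal M$. Let $\mathcal C$ denote the convex members of $\mathcal M$.

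For $\xi\in\mathbb R$ put $T(y)=(y^\xi-1)/\xi$, read as $\log y$ if $\xi=0$, and let
$$
\mathcal A_r=\{y\in(0,\infty)^L: r\{T(y)\}\ge0\}.
$$
The generalized $r$-Pareto process with measure $\Lambda$ is $P=aT(Y)+b$, where $Y$ has distribution $\Lambda(\cdot\cap\mathcal A_r)/\Lambda(\mathcal A_r)$. The known positive scale function that appears inside $r$ in de Fondeville and Davison (2022) has been absorbed into $r$, which preserves monotonicity and convexity. Simulating $P$ is equivalent to simulating $Y$.

In the Brown–Resnick model (Brown and Resnick, 1977; Kabluchko et al., 2009),
$$
\Lambda(\cdot)=\int_0^\infty\Pr(vW\in\cdot)\,v^{-2}\,\mathrm dv,\qquad W(s)=\exp[G(s)-\operatorname{var}\{G(s)\}/2],
$$
where $G$ is a centred Gaussian process with semi-variogram $\gamma$. We exclude the trivial case $\gamma\equiv0$.

### 2.2 A Gaussian representation

Write $G(s_l)=\langle m_l,Z\rangle$, where $Z$ is standard Gaussian in $\mathbb R^d$, so that $|m_l-m_j|^2=2\gamma(s_l,s_j)$. Let $w(z)$ have components $w_l(z)=\exp(-|z-m_l|^2/2)$. Since $W=w(Z)\exp(|Z|^2/2)$, rescaling $v$ gives
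$$
\Lambda(\cdot)=(2\pi)^{-d/2}\int_{\mathbb R^d}\int_0^\infty 1\{vw(z)\in\cdot\}\,v^{-2}\,\mathrm dv\,\mathrm dz .
$$
This depends only on the distances between the $m_l$, so when convenient we take $m_1=0$ and suppose that the $m_l$ span $\mathbb R^d$. For a positive continuous $1$-homogeneous function $g$ we obtain
$$
\Lambda\{y:g(y)\ge1\}=(2\pi)^{-d/2}\int g\{w(z)\}\,\mathrm dz. \tag{1}
$$

For $r\in\mathcal M$ we have $\{\min_l y_l\ge1\}\subset\mathcal A_r\subset\{\max_l y_l\ge1\}$. Hence $M(y)=\sup\{v>0:y/v\in\mathcal A_r\}$ is non-decreasing and $1$-homogeneous, lies between $\min_l y_l$ and $\max_l y_l$, and satisfies $\mathcal A_r=\{M\ge1\}$. Put
$$
h(z)=M\{w(z)\},\qquad h^*=\sup_z h(z),\qquad \nu=h\Big/\!\int h .
$$
Then $Y$ has the distribution of
$$
R\,w(Z)/h(Z), \tag{2}
$$
where $Z$ has density $\nu$ and $R$ is an independent unit Pareto variable.

One evaluation of $r$ reveals whether $h(z)\ge v$, for any chosen $z$ and $v$. Thus $J(z)=\lfloor\log h(z)\rfloor+1$ can be found by bisection. Moreover, any integrable envelope $\bar h\ge h$ yields an exact algorithm: draw $Z$ with density proportional to $\bar h$, and accept $Rw(Z)/\bar h(Z)$ if it lies in $\mathcal A_r$. Given $Z$, acceptance has probability $h(Z)/\bar h(Z)$, and by threshold stability of $R$ the accepted vector is distributed as (2). The mean number of evaluations is $\int\bar h/\int h$.

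### 2.3 Cost of simulation

An algorithm knows $\gamma$ and $\xi$, and may evaluate $r$ at points of $\mathbb R^L$ chosen randomly and adaptively. Its other computations are unrestricted.

***Definition 1.*** *For a class $\mathcal R$ of risk functionals, the cost of an algorithm is the supremum over $r\in\mathcal R$ of its mean number of evaluations. Let $Q(\mathcal R)$ be the infimum of the costs of algorithms whose output is within total variation distance $1/4$ of $Y$ for every $r\in\mathcal R$, and let $Q_0(\mathcal R)$ be the corresponding infimum for exact algorithms.*

The algorithm of de Fondeville and Davison (2022) proposes from $\Lambda$ restricted to a set $\{\sum_l y_l\ge u\}$ containing $\mathcal A_r$. This set has measure $L/u$, which is at least $1$ because $\mathbf 1\in\mathcal A_r$. Their algorithm therefore uses at least $1/\Lambda(\mathcal A_r)$ evaluations on average.

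## 3 Monotonic risk functionals

### 3.1 Approximate simulation

Let $K$ be the convex hull of $m_1,\dots,m_L$. Its points have the form $t_p=\sum_lp_lm_l$, where $p$ is a probability vector, and
$$
|t_p-t_{p'}|^2=\operatorname{var}\Big\{\sum_l(p_l-p'_l)G(s_l)\Big\},
$$
so $K$ represents the weighted spatial averages of $G$. A $\delta$-net is a finite subset of $K$ that lies within distance $\delta$ of every point of $K$. Let $N(\delta)$ be the smallest size of a $\delta$-net, and define
$$
H=\inf_{\delta>0}\{\delta^2+\log N(\delta)\}.
$$
This depends only on $\gamma$. The same trade-off appears in the theory of Gaussian coding (Yang and Barron, 1999; Mourtada, 2023).

***Theorem 1.*** *There is a universal constant $C$ such that, for every Brown–Resnick model on $L$ sites and every $\xi\in\mathbb R$,*
$$
\tfrac14e^{H/17}-2\;\le\;Q(\mathcal M)\;\le\;Ce^{CH}\log\log(3L).
$$
*If $\xi\le0$, the same bounds hold for $Q(\mathcal C)$. They also hold, for the same classes, for the cost of estimating $\Lambda(\mathcal A_r)$ to within relative error $1/2$ with probability at least $3/4$.*

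The last statement concerns the normalizing constant needed for likelihood inference. The functionals used for the lower bound satisfy $r(x+u\mathbf 1)=r(x)+u$, and are valid in the sense of de Fondeville and Davison (2022). When $\xi=0$ they are maxima of finitely many weighted averages minus thresholds, the form those authors suggest for combining several risks.

The upper bound is attained by Algorithm 1, an importance resampling scheme (Rubin, 1988). In the representation (2), proposing exceedances of the $1$-norm amounts to mixing Gaussian densities centred at $m_1,\dots,m_L$. Algorithm 1 instead spreads the centres over all of $K$.

> **Algorithm 1:** Approximate simulation of $Y$.
>
> **Inputs:** a $\delta$-net $\mathcal N$ of size $N$ and an integer $n$. Put $q(z)=N^{-1}\sum_{t\in\mathcal N}\varphi(z-t)$.
>
> For $i=1,\dots,n$:
> 1. draw $Z_i$ from $q$, and an independent unit Pareto variable $R_i$;
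> 2. find $J_i=J(Z_i)$ by bisection;
> 3. put $Y_i=R_ie^{-J_i}w(Z_i)$ and $\omega_i=e^{J_i}\,1(Y_i\in\mathcal A_r)/q(Z_i)$.
>
> Return $Y_i$ with probability proportional to $\omega_i$, or return $Y_1$ if all the weights vanish.

The density $q$ depends on neither $r$ nor $\xi$. It is nevertheless an adequate proposal for all of them.

***Proposition 1.*** *For every $\delta$-net, every $\xi\in\mathbb R$ and every $r\in\mathcal M$,*
$$
\int\nu^2/q\le 24\exp\{C(\delta^2+\log N)\}.
$$

It follows that, with a suitable net, $n=\lceil Ce^{CH}/\varepsilon\rceil$ proposals give total variation error at most $\varepsilon$.

### 3.2 Exact simulation

Exact simulation requires a bound on $h$ that holds everywhere. We use an envelope proportional to $\exp\{-\operatorname{dist}(z,K)^2/2\}$, whose integral is, up to scaling, the Wills functional of $K$ (see Mourtada, 2023). Its efficiency is controlled by
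$$
\theta=\mathrm E\exp\Big\{\min_{s\in S}G(s)-\max_{s\in S}G(s)\Big\}.
$$

***Theorem 2.*** *For every Brown–Resnick model on finitely many sites and every $\xi\in\mathbb R$,*
$$
H\le17\log(5/\theta),\qquad Q_0(\mathcal M)\le C\theta^{-C}.
$$

The first inequality is in the spirit of the link between entropy and small-ball probabilities found by Kuelbs and Li (1993). By Jensen's inequality, $\log(1/\theta)\le\mathrm E(\max G-\min G)$, so the cost stays bounded as a grid on a fixed compact domain is refined, provided that $G$ is continuous. This expected range is twice the Gaussian width of $K$, and can be far larger than $H$. For a pure nugget effect it diverges with $L$, while $H\le2\max\gamma$.

### 3.3 Power semi-variograms

For the power model, Theorems 1 and 2 give matching orders.

***Corollary 1.*** *Let $S=\{1,\dots,n\}^D$, so that $L=n^D$, and let $\gamma(s,s')=|s-s'|^\alpha$ with $0<\alpha<2$. There are constants $c,C>0$, depending only on $D$ and $\alpha$, such that for all large $n$ and every $\xi\in\mathbb R$,*
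$$
\exp\{cL^{\alpha/(2D+\alpha)}\}\le Q(\mathcal M)\le Q_0(\mathcal M)\le\exp\{CL^{\alpha/(2D+\alpha)}\}.
$$
*If $\xi\le0$, then the same holds with $\mathcal C$ in place of $\mathcal M$, and the algorithm of de Fondeville and Davison (2022) needs at least $\exp(cL^{\alpha/D})$ evaluations on average when $r$ is the spatial average.*

For the original Brown–Resnick process, $D=\alpha=1$, the logarithm of the cost can thus be reduced from order at least $L$ to order $L^{1/3}$, but no further.

## 4 Convex risk functionals

Many risks are convex on the scale of the data. Examples are the largest of several catchment totals, and the average over the wettest tenth of a region. When $\xi\le0$, Theorem 1 shows that convexity gives no bound on the cost in terms of $L$ alone, because $H\to\infty$ as $\max\gamma\to\infty$, even for two sites. The Fréchet regime is different.

***Theorem 3.*** *(a) If $0<\xi\le1$, then for every Brown–Resnick model on $L$ sites,*
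$$
Q_0(\mathcal C)\le6L^{\sqrt{8/\xi}}.
$$
*(b) If $0<\xi\le10^{-8}$ and $L$ is large enough in terms of $\xi$, there is a Brown–Resnick model on $L$ sites for which*
$$
Q(\mathcal C)\ge L^{1/(2000\sqrt\xi)}.
$$
*This remains true if $\mathcal C$ is restricted to maxima of finitely many weighted averages.*

For comparison, let $r$ be the spatial average and let the $m_l$ move far apart. Then (1) gives $\Lambda(\mathcal A_r)\to L^{1-1/\xi}$, so the worst-case exponent of the existing algorithm is at least $1/\xi-1$. Theorem 3 shows that, as $\xi\downarrow0$, the best possible exponent has the order of the square root of this. The constants in (b) serve only to identify that order, and have no practical meaning.

The algorithm for (a) uses Gaussian densities centred at all averages of $\lfloor\sqrt{2/\xi}\rfloor$ of the points $m_l$, with weights learnt from preliminary evaluations of $r$. Its analysis adapts Maurey's sampling argument (Pisier, 1981).

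## 5 Discussion

Allowing an arbitrary monotonic risk functional has a computational price. For Brown–Resnick dependence this price is governed by the entropy of the weighted averages of the Gaussian process. It can be much lower than the cost of proposing exceedances of the $1$-norm, but for power semi-variograms on growing grids it exceeds every polynomial in the number of sites.

The results count only evaluations of $r$, which is appropriate when $r$ is an expensive impact model. We have not bounded the arithmetic needed to construct the nets or to sample from the envelope of Section 3.2, though neither task involves $r$. The lower bounds concern the worst functional in a class, and do not preclude faster methods for a functional with known structure. A linear functional, for example, is identified by $L$ evaluations. Theorem 1 applies to every semi-variogram, but the one used for Theorem 3(b) is constructed for the purpose.

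Some questions remain open. We do not know the best constants in the exponents, or whether the upper bound of Theorem 1 can be attained by an exact algorithm for every semi-variogram. The proofs rely on Gaussian shifts, so the extremal-$t$ model would need different arguments.

## Appendix A: Preliminary results

### A.1 Published results

Let $\mathbb B$ denote the Euclidean unit ball and $\Phi$ the standard normal distribution function. We use four published results.

**(P1) Duality of entropy** (Artstein et al., 2004, Theorem 1). There are universal constants $a_0,b_0>0$ with the following property. If a symmetric convex body $A\subset\mathbb R^d$ is covered by $n$ translates of $\mathbb B$, then $\mathbb B$ is covered by at most $n^{b_0}$ translates of $a_0A^\circ$, where $A^\circ$ is the polar body.

**(P2) Gaussian isoperimetry** (Borell, 1975). If a closed set $A$ has standard Gaussian measure at least $1/2$, then $A+\lambda\mathbb B$ has measure at least $\Phi(\lambda)$ for all $\lambda\ge0$.

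**(P3) Functional Santaló inequality** (Ball, 1986; Artstein-Avidan et al., 2004). If $\psi$ is an even convex function on $\mathbb R^d$ with $0<\int e^{-\psi}<\infty$ and Legendre transform $\psi^*$, then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^d$.

**(P4) Small balls** (Shao and Wang, 1995). Let $B$ be a continuous centred Gaussian process on $[0,1]^D$ with $B(0)=0$ and $\operatorname{var}\{B(s)-B(s')\}=|s-s'|^\alpha$, where $0<\alpha<2$. Then $\Pr(\sup|B|\le\varepsilon)\ge\exp(-C\varepsilon^{-2D/\alpha})$ for $0<\varepsilon<1$, with $C$ depending on $D$ and $\alpha$.

### A.2 Consequences of monotonicity

Let $F(z)=\log h(z)+|z|^2/2$. By homogeneity, $e^{F(z)}$ is the value of $M$ at the vector with components $\exp(\langle m_l,z\rangle-|m_l|^2/2)$. Monotonicity and homogeneity of $M$ therefore give
$$
\min_l\langle m_l,u\rangle\le F(z+u)-F(z)\le\max_l\langle m_l,u\rangle,\qquad z,u\in\mathbb R^d. \tag{3}
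$$
We write
$$
\|u\|=\max_l\langle m_l,u\rangle-\min_l\langle m_l,u\rangle=\sup_{v\in K-K}\langle v,u\rangle .
$$
If $\hat y$ is the point of $K$ nearest to $y$ and $v=y-\hat y$, then $\langle m_l-\hat y,v\rangle\le0$ for all $l$. Hence (3) yields
$$
F(z)-F(z-v)\le\langle\hat y,v\rangle,\qquad z\in\mathbb R^d. \tag{4}
$$

For a probability vector $p$, let $V_p=\sum_lp_l|m_l-t_p|^2=\sum_{l,j}p_lp_j\gamma(s_l,s_j)$. Then
$$
\prod_lw_l(z)^{p_l}=\exp(-V_p/2-|z-t_p|^2/2). \tag{5}
$$

Let $\mathcal N$ be a $\delta$-net of size $N$ and put $\kappa=\delta^2+\log N$. The $N$ balls of radius $\delta$ cover a diameter of $K$, so
$$
\Delta=\operatorname{diam}K\le2\delta N\le2e^\kappa. \tag{6}
$$
Take the $m_l$ to span $\mathbb R^d$, with $m_1=0$. The body $(K-K)/(2\delta)$ is covered by $N^2$ translates of $\mathbb B$, and its polar is $\{u:\|u\|\le2\delta\}$. Apply (P1) and move the centres into $\mathbb B$, which at most doubles the radius. With $c_1=4a_0$, we obtain a set $\mathcal U\subset\mathbb B$ such that
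$$
|\mathcal U|\le N^{2b_0},\qquad \min_{u'\in\mathcal U}\|u-u'\|\le c_1\delta\quad\text{for all }u\in\mathbb B. \tag{7}
$$

### A.3 Hidden risk functionals

***Lemma 1.*** *Let $r_0,r_1,\dots,r_n\in\mathcal R\subset\mathcal M$ satisfy $r_j\ge r_0$ and $\Lambda(\mathcal A_{r_j})\ge4\Lambda(\mathcal A_{r_0})$ for $j\ge1$. Suppose that at each $x\in\mathbb R^L$ at most $B$ of the values $r_j(x)$ differ from $r_0(x)$. Then $Q(\mathcal R)\ge n/(2B)-1$, and the same bound holds for the estimation problem in Theorem 1.*

*Proof.* Run an algorithm on $r_0$ and let $\mu$ be its mean number of evaluations. Say that $j$ is found if $r_j\ne r_0$ at some evaluation point, or if the output lies in $\mathcal D_j=\mathcal A_{r_j}\setminus\mathcal A_{r_0}$. An output $y\in\mathcal D_j$ satisfies $r_j\{T(y)\}\ne r_0\{T(y)\}$, so the mean number of indices found is at most $B(\mu+1)$.

If $j$ is not found, then the run on $r_j$ with the same random numbers is identical, and its output lies outside $\mathcal D_j$. The target for $r_j$ gives $\mathcal D_j$ probability at least $3/4$, so that run ends outside $\mathcal D_j$ with probability at most $1/2$. Each $j$ is therefore found with probability at least $1/2$, and $n/2\le B(\mu+1)$.

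For estimation, count only evaluation points when deciding whether $j$ is found. No number is within relative error $1/2$ of both $\Lambda(\mathcal A_{r_0})$ and $\Lambda(\mathcal A_{r_j})$. If $j$ is not found, one of the two runs must therefore fail, and this again has probability at most $1/2$. $\square$

## Appendix B: Proofs

### B.1 Proposition 1

Let $\Psi=\log(\nu/q)$. The function $\log(\nu/\varphi)$ equals $F$ plus a constant. The function
$$
\log\{q(z)/\varphi(z)\}=\log\Big\{N^{-1}\sum_{t\in\mathcal N}\exp(\langle t,z\rangle-|t|^2/2)\Big\}
$$
also satisfies (3), because $\mathcal N\subset K$. Consequently
$$
|\Psi(z+u)-\Psi(z)|\le\|u\|. \tag{8}
$$

We first bound $\Psi$ under an arbitrary Gaussian shift. Let $Z$ have density $\varphi(\cdot-y)$, and define $\hat y$ and $v$ as in (4). The ratio $\nu(z)/\varphi(z-\hat y)$ is proportional to $\exp\{F(z)-\langle\hat y,z\rangle\}$, so by (4) it does not decrease when $z$ is replaced by $z-v$. Thus
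$$
\mathrm E\,\frac{\nu(Z)}{\varphi(Z-\hat y)}\le\mathrm E\,\frac{\nu(Z-v)}{\varphi(Z-y)}=1 .
$$
Choose $t\in\mathcal N$ with $|t-\hat y|\le\delta$. A Gaussian integral gives
$$
\mathrm E\,\frac{\varphi(Z-\hat y)}{q(Z)}\le N\,\mathrm E\,\frac{\varphi(Z-\hat y)}{\varphi(Z-t)}=N\exp(\langle\hat y-t,v\rangle+|\hat y-t|^2)\le\exp(\kappa+\delta|v|).
$$
The product of the two ratios on the left is $e^{\Psi(Z)}$, so the Cauchy–Schwarz inequality yields
$$
\mathrm E\,e^{\Psi(Z)/2}\le\exp[\{\kappa+\delta\operatorname{dist}(y,K)\}/2]. \tag{9}
$$

We now turn this into a tail bound. Fix $t\in\mathcal N$ and $\lambda\ge0$, and let $Z$ have density $\varphi(\cdot-t)$. For each $u\in\mathcal U$ the mean of $Z+\lambda u$ is within distance $\lambda$ of $K$. Put $\kappa'=\kappa+2\log(2|\mathcal U|)$. By (9), Markov's inequality and a union bound,
$$
\Pr\Big\{\max_{u\in\mathcal U}\Psi(Z+\lambda u)>\kappa'+\delta\lambda\Big\}\le|\mathcal U|\,e^{(\kappa-\kappa')/2}=\tfrac12 .
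$$
Let $c_2=1+c_1$. By (7) and (8), $Z$ lies with probability at least $1/2$ in the closed set
$$
A=\Big\{z:\sup_{u\in\mathbb B}\Psi(z+\lambda u)\le\kappa'+c_2\delta\lambda\Big\}.
$$
Since $\Psi\le\kappa'+c_2\delta\lambda$ throughout $A+\lambda\mathbb B$, (P2) gives
$$
\Pr\{\Psi(Z)>\kappa'+c_2\delta\lambda\}\le1-\Phi(\lambda),\qquad\lambda\ge0 .
$$
Hence $\Psi(Z)$ is stochastically smaller than $\kappa'+c_2\delta\max(X,0)$, where $X$ is standard normal, and
$$
\mathrm E\,e^{2\Psi(Z)}\le e^{2\kappa'}\big(\tfrac12+e^{2c_2^2\delta^2}\big)\le24\,|\mathcal U|^4e^{2\kappa+2c_2^2\delta^2}\le24e^{C\kappa}.
$$
The average of the left-hand side over $t\in\mathcal N$ is $\int\nu^2/q$. $\square$

### B.2 Theorem 1

*Upper bound.* Run Algorithm 1 with a net for which $\kappa\le H+1$. Given $Z_i$, the event $Y_i\in\mathcal A_r$ has probability $h(Z_i)e^{-J_i}$, and conditionally on this event $Y_i$ is distributed as $Rw(Z_i)/h(Z_i)$. By (2), and because $e^{J_i}\le eh(Z_i)$, the normalized weights $\tilde\omega_i=\omega_i/\int h$ satisfy
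$$
\mathrm E\{\tilde\omega_i1(Y_i\in A)\}=\Pr(Y\in A),\qquad \mathrm E\,\tilde\omega_i^2\le e\int\nu^2/q\le Ce^{CH},
$$
for every Borel set $A$. In particular $\mathrm E\,\tilde\omega_i=1$. With the convention $0/0=0$, symmetry and Jensen's inequality show that the output lies in $A$ with probability at least
$$
\mathrm E\,\frac{n\tilde\omega_11(Y_1\in A)}{\tilde\omega_1+\dots+\tilde\omega_n}\ge\mathrm E\,\frac{n\tilde\omega_11(Y_1\in A)}{\tilde\omega_1+n}\ge\Pr(Y\in A)-\frac{\mathrm E\,\tilde\omega_1^2}{n}.
$$
The total variation error is therefore at most $Ce^{CH}/n$. By (1), $(2\pi)^{-d/2}n^{-1}\sum_i\omega_i$ is unbiased for $\Lambda(\mathcal A_r)$, and its relative variance has the same bound. By Chebyshev's inequality, $n=\lceil Ce^{CH}\rceil$ suffices for both tasks.

It remains to count the bisection steps. Suppose that $Z$ comes from the component of $q$ centred at $t$. Then $\log h(Z)$ lies between the smallest and largest values of $\log w_l(Z)$, and these differ by at most $O=\|Z-t\|+\Delta^2/2$. Each proposal thus needs at most $2+\log_2(2+O)$ evaluations. The usual bound for Gaussian maxima gives $\mathrm E\|Z-t\|\le2\Delta(2\log L)^{1/2}$. By (6) and Jensen's inequality, the mean number of evaluations per proposal is at most $C\{1+H+\log\log(3L)\}$, which proves the upper bound.

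*Lower bound.* Take $\delta^2=16H/17$. The definition of $H$ gives $N(\delta)\ge e^{H/17}$, and a maximal $\delta$-separated subset of $K$ is a $\delta$-net. We can therefore choose $n=\lfloor e^{H/17}/2\rfloor$ points $t_1,\dots,t_n\in K$ at mutual distances at least $\delta$. They satisfy
$$
\sum_{i<j}\exp(-|t_i-t_j|^2/8)\le\tfrac12n^2e^{-2H/17}\le\tfrac18. \tag{10}
$$
We may suppose that $n\ge2$, since otherwise the claimed bound is negative.

By (5) there are functions $g_j$, each a positive multiple of a weighted geometric mean, for which $g_j\{w(z)\}=\eta\exp(-|z-t_j|^2/2)$. Let $g_{ij}=(g_ig_j)^{1/2}$, which has the same form, and choose the common constant $\eta>0$ so that $\max_{i<j}g_{ij}(\mathbf 1)=1$. By (1),
$$
\Lambda(g_j\ge1)=\eta,\qquad\Lambda(g_{ij}\ge1)=\eta\exp(-|t_i-t_j|^2/8). \tag{11}
$$

For any $g$ of this form, define
$$
r_g(x)=\inf\Big[\max_l\{x_l-T(y)_l\}:y\in(0,\infty)^L,\ g(y)\le1\Big].
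$$
This is finite, because $g(y)\le1$ bounds $\min_l y_l$ from above. It is non-decreasing and satisfies $r_g(x+u\mathbf 1)=r_g(x)+u$, so it is continuous. Also $r_g\{T(y')\}<0$ if and only if some $y$ with $g(y)\le1$ exceeds $y'$ in every component, that is, if and only if $g(y')<1$. Hence $\mathcal A_{r_g}=\{g\ge1\}$.

If $\xi\le0$, then the scalar function $\log T^{-1}(x)=\xi^{-1}\log(1+\xi x)$, read as $x$ when $\xi=0$, is convex on its domain. The set $T(\{g\le1\})$ is then convex, so $r_g$ is the infimum of a jointly convex function over a convex set, and is convex.

Now put
$$
r_0=\max_{i<j}r_{g_{ij}},\qquad r_j=\max(r_0,r_{g_j}),\quad j=1,\dots,n.
$$
Since $\{g_{ij}\le1\}\subset\{g_i\le1\}\cup\{g_j\le1\}$, we have $r_{g_{ij}}\ge\min(r_{g_i},r_{g_j})$. At each $x$, therefore, at most one $r_j(x)$ differs from $r_0(x)$.

Taking $y=\mathbf 1$ in the infima shows that $r_0(0)\le0$, and $\mathbf 1\in\mathcal A_{r_0}$ by the choice of $\eta$, so $r_0(0)=0$. After discarding one index we also have $r_j(0)=0$ for all $j$. The remaining functionals lie in $\mathcal M$, and in $\mathcal C$ if $\xi\le0$. By (10) and (11), $\Lambda(\mathcal A_{r_0})\le\eta/8$ and $\Lambda(\mathcal A_{r_j})\ge\eta$. Lemma 1 with $B=1$ gives the lower bound $(n-1)/2-1\ge e^{H/17}/4-2$. $\square$

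### B.3 Theorem 2

Take $m_1=0$, so that $K\subset K-K$. The function $\psi(z)=\|z\|+|z|^2/2$ is even and convex, and $\int e^{-\psi}=(2\pi)^{d/2}\theta$. Its Legendre transform is $\operatorname{dist}(z,K-K)^2/2$. By (P3),
$$
(2\pi)^{-d/2}\int\exp\{-\operatorname{dist}(z,K)^2/2\}\,\mathrm dz\le1/\theta. \tag{12}
$$

Let $t_1,\dots,t_n$ be as in (10) and put $\varphi_j=\varphi(\cdot-t_j)$. The left-hand side of (12) is at least
$$
\int\max_j\varphi_j\ge n-\sum_{i<j}\int(\varphi_i\varphi_j)^{1/2}\ge n-\tfrac18 .
$$
Thus $e^{H/17}\le2/\theta+9/4\le5/\theta$, which is the first assertion.

Taking $z=y$ in (4) gives
$$
h(y)\le h(\hat y)\exp\{-\operatorname{dist}(y,K)^2/2\}. \tag{13}
$$
In particular $h^*=h(t^*)$ for some $t^*\in K$. By (3), $h(t^*+u)\ge h^*\exp(-\|u\|-|u|^2/2)$, so
$$
(2\pi)^{-d/2}\int h\ge h^*\theta. \tag{14}
$$

To use (13) we must estimate $h^*$. For $t,t'\in K$, (3) gives
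$$
\log h(t)-\log h(t')=F(t)-F(t')-\langle(t+t')/2,\,t-t'\rangle\le\|t-t'\|.
$$
Choose a net with $\kappa\le H+1$. By (7), $K$ is covered by $N|\mathcal U|$ balls of $\|\cdot\|$-radius $c_1\delta^2$, centred at the points $t+\delta u$ with $t\in\mathcal N$ and $u\in\mathcal U$. Select a point of $K$ in each ball that meets $K$, compute $J$ there, and let $J^*$ be the largest value obtained. Each bisection takes place on an interval of length at most $\Delta^2/2$, so by (6) the total cost is at most $Ce^{CH}$. The number $\eta=\exp(J^*+2c_1\delta^2)$ satisfies
$$
h^*\le\eta\le h^*\exp(1+2c_1\delta^2).
$$

By (13), $\bar h(z)=\eta\exp\{-\operatorname{dist}(z,K)^2/2\}$ is an envelope for $h$. By (12) and (14), $\int\bar h/\int h\le Ce^{CH}\theta^{-2}$. The exact algorithm of Section 2.2 and the first assertion now give $Q_0(\mathcal M)\le C\theta^{-C}$. $\square$

### B.4 Corollary 1

Here constants may depend on $D$ and $\alpha$. Put $x=n^{\alpha D/(2D+\alpha)}=L^{\alpha/(2D+\alpha)}$.

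We may take $G(s)=2^{1/2}n^{\alpha/2}B(s/n)$, with $B$ as in (P4). For $\varepsilon=xn^{-\alpha/2}$ we have $\varepsilon^{-2D/\alpha}=x$, so
$$
\theta\ge\exp(-2^{3/2}x)\Pr(\sup|B|\le\varepsilon)\ge e^{-Cx}.
$$
Theorem 2 gives the upper bound.

For the lower bound it is enough, by Theorem 1, to show that $H\ge cx$. We use a Fourier argument of the type introduced by Narcowich and Ward (1991). Let $\chi$ be a smooth function supported in the open unit ball, with $\chi(0)=1$. Its Fourier transform satisfies $|\hat\chi(\omega)|\le C|\omega|^{-D-\alpha}$. If sites $s_j$ are at mutual distances at least $\ell$ and the real numbers $a_j$ sum to zero, then
$$
\begin{aligned}
\sum_ja_j^2=\sum_{j,k}a_ja_k\,\chi\Big(\frac{s_j-s_k}{\ell}\Big)
&\le C\ell^{-\alpha}\int\Big|\sum_ja_je^{\mathrm i\langle\omega,s_j\rangle}\Big|^2|\omega|^{-D-\alpha}\,\mathrm d\omega\\
&=C\ell^{-\alpha}\operatorname{var}\Big\{\sum_ja_jG(s_j)\Big\},
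\end{aligned} \tag{15}
$$
by Fourier inversion and the spectral representation of the power semi-variogram.

Take $\ell=\lceil n^{2D/(2D+\alpha)}\rceil$. From the subgrid of spacing $\ell$ form $k=\lfloor(n/\ell)^D/2\rfloor$ disjoint pairs of sites. Both $k$ and $\ell^\alpha/k$ have order $x$. A binary word of length $k$ selects one site from each pair, and so defines a uniform probability vector $p$ on the selected sites.

Greedy selection and Hoeffding's inequality give at least $e^{k/8}$ words that differ pairwise in at least $k/4$ places. The corresponding vectors satisfy $|p-p'|^2\ge1/(2k)$, so (15) gives $|t_p-t_{p'}|^2\ge c\ell^\alpha/k$. Hence $\log N(\delta)\ge k/8$ for some $\delta$ with $\delta^2\ge cx$. As $N(\cdot)$ is non-increasing, $H\ge\min\{\delta^2,\log N(\delta)\}\ge cx$.

Finally, if $\xi\le0$ then $T(y)\le\log y$, so for the spatial average $\mathcal A_r\subset\{\prod_ly_l^{1/L}\ge1\}$. By (1) and (5),
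$$
\Lambda(\mathcal A_r)\le\exp\Big\{-\frac1{2L^2}\sum_{l,j}\gamma(s_l,s_j)\Big\}\le\exp(-cn^\alpha),
$$
and the last claim follows from Section 2.3. $\square$

### B.5 Theorem 3(a)

For $u\in(0,\infty)^L$ put $\rho(u)=M(u^{1/\xi})^\xi$, so that $h(z)^\xi=\rho\{w(z)^\xi\}$. The function $\rho$ is positive, non-decreasing and $1$-homogeneous, with $\rho(\mathbf 1)=1$. It is convex, because the set $\{\rho<1\}=\{u>0:r\{(u-\mathbf 1)/\xi\}<0\}$ is convex. A subgradient $a$ of $\rho$ at $u$ therefore satisfies
$$
a\ge0,\qquad\langle a,u\rangle=\rho(u),\qquad\langle a,\cdot\rangle\le\rho,\qquad\sum_la_l\le1 .
$$
At $u=\mathbf 1$ some $a_l$ is at least $1/L$. Since $w_l(m_l)=1$, it follows that
$$
h^*\ge h(m_l)\ge L^{-1/\xi}. \tag{16}
$$

Fix $z$, take a subgradient $a$ at $u=w(z)^\xi$, and put $p_l=a_lu_l/\rho(u)$. For any $u'>0$, Jensen's inequality gives
$$
\log\rho(u')\ge\log\langle a,u'\rangle\ge\sum_{l:p_l>0}p_l\log(a_lu'_l/p_l),
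$$
with equality at $u'=u$. Let $b=V_p/2+\xi^{-1}\sum_lp_l\log(p_l/a_l)$. Then $b\ge V_p/2$, because $\sum_la_l\le1$, and (5) yields
$$
h(z')\ge\exp(-b-|z'-t_p|^2/2)\quad\text{for all }z',\text{ with equality at }z'=z. \tag{17}
$$
Integration gives $\Lambda(\mathcal A_r)\ge e^{-b}\ge h(z)$. As $z$ was arbitrary, $\Lambda(\mathcal A_r)\ge h^*$.

Let $k=\lfloor\sqrt{2/\xi}\rfloor\ge1$ and $\beta=(k-1)/(k+1)$, so that $\beta+(1+\beta)/k=1$. Let $\tau$ be the average of $k$ independent points, each equal to $m_l$ with probability $p_l$. Then
$$
\mathrm E|\tau-t_p|^2=V_p/k,\qquad \mathrm E|z-\tau|^2=|z-t_p|^2+V_p/k .
$$
By (17) and the inequality $V_p\le2b$,
$$
\mathrm E\Big\{\beta\log h(\tau)-\frac{|z-\tau|^2}2\Big\}\ge-\beta b-\frac{(1+\beta)V_p}{2k}-\frac{|z-t_p|^2}2\ge-b-\frac{|z-t_p|^2}2=\log h(z).
$$
Some realization of $\tau$ attains at least this mean. If $\mathcal T$ is the set of all averages of $k$ of the $m_l$, with repetition allowed, then $|\mathcal T|\le L^k$ and
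$$
h(z)\le\sum_{\tau\in\mathcal T}h(\tau)^\beta\exp(-|z-\tau|^2/2),\qquad z\in\mathbb R^d. \tag{18}
$$
We have $k+(1-\beta)/\xi=k+2/\{\xi(k+1)\}\le\sqrt{8/\xi}$. Integrating (18) and using (16), we obtain
$$
h^*\le\Lambda(\mathcal A_r)\le L^k(h^*)^\beta\le L^{\sqrt{8/\xi}}\,h^*. \tag{19}
$$

The algorithm is as follows. Let $j_0=\lceil\xi^{-1}\log L\rceil$. For each $\tau\in\mathcal T$, test whether $h(\tau)\ge e^{-j}$ for $j=1,\dots,j_0$. Put $\eta_\tau=e^{1-j}$ if the first success is at $j$, and $\eta_\tau=e^{-j_0}$ if there is no success. Since $h\le1$, (16) gives $h(\tau)\le\eta_\tau\le eh^*$. Now apply the exact algorithm of Section 2.2, with the envelope obtained by replacing $h(\tau)$ by $\eta_\tau$ in (18). By (19) this needs at most $eL^{\sqrt{8/\xi}}$ evaluations on average.

With $x=\sqrt{2/\xi}$ we have $\xi^{-1}\log L=(x\log L)^2/(2\log L)\le L^x/\log2$. The preliminary tests therefore number at most $L^x(1+L^x/\log2)\le3L^{2x}$. The total is at most $(3+e)L^{\sqrt{8/\xi}}\le6L^{\sqrt{8/\xi}}$. $\square$

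### B.6 Theorem 3(b)

Let $n=\lfloor\xi^{-1/2}/200\rfloor\ge50$ and $\sigma^2=\log n-1$.

We begin with an inequality for a single block. Let $e_1,\dots,e_n$ be orthonormal vectors in a Euclidean space and let $t=\sigma n^{-1}\sum_je_j$. We claim that
$$
\frac1n\sum_{j=1}^n\exp(-|x-\sigma e_j|^2/2)\le\exp\{-\sigma^2(1-1/n)/2-|x-t|^2/4\}, \tag{20}
$$
with equality at $x=t$.

To see this, let $\psi(v)=v\log v-v+1$. The ratio $\psi(v)/(v-1)^2=\int_0^1(1-s)\{1+s(v-1)\}^{-1}\mathrm ds$ decreases in $v$, so $\psi(v)\ge\sigma^2(v-1)^2/n$ for $0\le v\le n$. Thus every probability vector $p$ of length $n$ satisfies
$$
\sum_jp_j\log(np_j)=n^{-1}\sum_j\psi(np_j)\ge\sigma^2|p-\mathbf 1/n|^2 .
$$
The variational formula for a log-mean-exponential now gives, for any vector $u$,
$$
\begin{aligned}
\log\Big\{\frac1n\sum_je^{\langle u,\sigma e_j-t\rangle}\Big\}
&=\sup_p\Big\{\sigma\sum_j(p_j-1/n)\langle u,e_j\rangle-\sum_jp_j\log(np_j)\Big\}\\
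&\le\sup_{v\ge0}(\sigma|u|v-\sigma^2v^2)=|u|^2/4 .
\end{aligned}
$$
Taking $u=x-t$ and noting that $|\sigma e_j-t|^2=\sigma^2(1-1/n)$ proves (20).

We next define the model. Let $k$ be the largest integer for which $L_0=n^{2k}\le L$, so that $L<n^2L_0$. Label $L_0$ of the sites by sequences $s=\{(j_1,l_1),\dots,(j_k,l_k)\}$ of pairs from $\{1,\dots,n\}^2$. With $e_{j,l}$ the standard basis of $\mathbb R^{n^2}$, put
$$
m_s=\xi^{-1/2}\sigma\,(e_{j_1,l_1},\dots,e_{j_k,l_k})\in\mathbb R^{kn^2}.
$$
The semi-variogram on these sites is thus $\sigma^2/\xi$ times the Hamming distance between their labels. The other sites receive arbitrary vectors and are ignored by the risk functionals.

For an array $\pi\in\{1,\dots,n\}^{k\times n}$, let the linear functional $\ell_\pi$ be the average over the $n^k$ sites that satisfy $l_i=\pi(i,j_i)$ for all $i$. Let $t_\pi\in\mathbb R^{kn^2}$ have $i$th block $\sigma n^{-1}\sum_je_{j,\pi(i,j)}$. The quantity $\ell_\pi\{w(z)^\xi\}$ factorizes over the $k$ blocks, so (20) gives
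$$
\ell_\pi\{w(z)^\xi\}\le f\exp(-|\xi^{1/2}z-t_\pi|^2/4),\qquad f=\exp\{-k\sigma^2(1-1/n)/2\}, \tag{21}
$$
with equality at $\xi^{1/2}z=t_\pi$.

At most $2^{kn}n^{kn/2}$ arrays differ from a given one in at most $kn/2$ entries. Greedy selection therefore gives a set $\Pi$ of arrays that differ pairwise in more than $kn/2$ entries, with
$$
|\Pi|\ge(\sqrt n/2)^{kn}\ge n^{kn/4}=L_0^{n/8}.
$$
Each differing entry contributes $2\sigma^2/n^2$ to $|t_\pi-t_{\pi'}|^2$. Distinct members of $\Pi$ thus satisfy $|t_\pi-t_{\pi'}|^2\ge\sigma^2k/n\ge(\log L_0)/(4n)$. By the triangle inequality and (21), for each $z$ all but at most one $\pi\in\Pi$ satisfy
$$
\ell_\pi\{w(z)^\xi\}\le fL_0^{-1/(64n)}. \tag{22}
$$

Let $r_0(x)$ be the mean of the $L_0$ largest values of $\ell_\pi(x)$, $\pi\in\Pi$, and let $r_\pi=\max(r_0,\ell_\pi)$. All these functionals are maxima of finitely many weighted averages. At any $x$, fewer than $L_0$ of the values $\ell_\pi(x)$ exceed $r_0(x)$.

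For each of these functionals $M(y)=r(y^\xi)^{1/\xi}$. Write $h_0^*$ and $h_\pi^*$ for the corresponding values of $h^*$. By (21) and (22),
$$
h_\pi^*\ge f^{1/\xi},\qquad h_0^*\le\big\{f\big(L_0^{-1}+L_0^{-1/(64n)}\big)\big\}^{1/\xi}\le\big(2fL_0^{-1/(64n)}\big)^{1/\xi}.
$$
Applying (19) to both functionals gives
$$
\frac{\Lambda(\mathcal A_{r_0})}{\Lambda(\mathcal A_{r_\pi})}\le2^{1/\xi}\,(n^2L_0)^{\sqrt{8/\xi}}\,L_0^{-1/(64n\xi)} .
$$
Since $1/(64n\xi)\ge(200/64)\xi^{-1/2}>\sqrt{8/\xi}$, this ratio is below $1/4$ for all large $L$. Lemma 1 with $B=L_0$ then gives a cost of at least $\tfrac12L_0^{n/8-1}-1$. Finally, $L_0>L/n^2$, and for $\xi\le10^{-8}$,
$$
\frac n8-1\ge\frac{\xi^{-1/2}}{1600}-\frac98>\frac{\xi^{-1/2}}{2000},
$$
so the cost is at least $L^{1/(2000\sqrt\xi)}$ for all large $L$. $\square$
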